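# How Much Does One Composition Gain in Dimension $d$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yang and Zhang proved that a second hidden layer doubles the shallow ReLU approximation exponent of every function on $[0,1]$, and left the case of $d$ variables open. We show that every one-hidden-layer network with $n$ neurons on $[0,1]^d$ is a limit of two-hidden-layer networks with $n^{d/(d+1)+o(1)}$ neurons and $n^{1+o(1)}$ connections. Hence, for any target function and any input distribution, a shallow $L^p$ rate $\mathcal O(N^{-\eta})$, $p<\infty$, improves to $N^{-(1+1/d)\eta+o(1)}$ after one more composition.

We then prove that $1+1/d$ is a sharp threshold. Two hidden layers of width $N$ with $N^\omega$ connections multiply every shallow exponent by $\omega-o(1)$ if and only if $\omega\le 1+1/d$. The construction combines simplicial partitions with a formula that sums a sparse family of ReLUs using polylogarithmically many neurons. The converse rests on a Sylvester–Gallai type inequality for flags of subspaces and allows weights of any size.

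**Key words.** Nonlinear approximation, function composition, ReLU networks, simplicial partitions, Sylvester–Gallai theorems.

## 1. Introduction

The benefit of depth is usually established either for a specially designed function or for the worst member of a smoothness class. Shen, Yang and Zhang [14] found a benefit that applies to every function. By their Corollary 3.2, any linear spline on $[0,1]$ with $mn$ pieces is an $L^1$ limit of networks with two hidden layers of widths $2m$ and $2n+1$. So whatever exponent one hidden layer attains for a univariate function, two hidden layers attain twice that exponent. They leave the multivariate case as an open problem [14, Section 1.2].

Their construction turns each *connection* between the hidden layers into the equivalent of one shallow *neuron*. It depends on sorting the break points into consecutive groups. For $d\ge2$ the break points become hyperplanes that cross one another, and no such ordering exists. This paper determines how many connections can still be used in this way.

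### 1.1. Problem statement

Let $\mathcal D_1(N)$ be the set of ReLU networks on $[0,1]^d$ with one hidden layer of width at most $N$. Let $\mathcal D_2(N,W)$ be the set of those with two hidden layers of width at most $N$ and at most $W$ *connections*, that is, nonzero weights between the hidden layers. The choice $W=N^2$ gives fully connected networks.

For a finite Borel measure $\nu$ on $[0,1]^d$, $p\in[1,\infty)$ and $f\in L^p(\nu)$, put

$$
\varepsilon_{1,f}(N)=\inf_{\phi\in\mathcal D_1(N)}\|f-\phi\|_{L^p(\nu)},\qquad
\varepsilon_{2,f}(N,W)=\inf_{\phi\in\mathcal D_2(N,W)}\|f-\phi\|_{L^p(\nu)}.
$$

For $\omega\in[1,2]$, define the *gain* $\gamma_d(\omega)$ as the supremum of all $\gamma$ such that

$$
\varepsilon_{1,f}(N)=\mathcal O(N^{-\eta})\quad\Longrightarrow\quad \varepsilon_{2,f}(N,N^\omega)=\mathcal O(N^{-\gamma\eta})
$$

for all $\nu$, $p$, $f$ and $\eta>0$. Counting break points on a line shows that $\gamma_d(\omega)\le\omega$. Equality means that a connection is worth as much as a shallow neuron, which is the phenomenon found in [14] for $d=1$. We ask when equality holds for $d\ge2$.

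### 1.2. Related work and contribution

Our main result is that, for every $d\ge 2$,

$$
\boxed{\ \gamma_d(\omega)=\omega\quad\Longleftrightarrow\quad \omega\le 1+\tfrac1d\ }\tag{1.1}
$$

and that beyond this threshold

$$
1+\frac1d\ \le\ \gamma_d(\omega)\ \le\ \omega-\frac{d\omega-d-1}{3d-2}.\tag{1.2}
$$

Thus a single additional layer improves every algebraic rate of every function, in every dimension.

For smoothness classes, the rates of [14] have since been made optimal in width and depth; see [15] and Nagler [12]. Those results describe the worst function in a class. They give no improvement for a function that shallow networks already approximate much faster than its smoothness suggests. Depth separation theorems [7, 13] concern particular functions.

Among results valid for all networks, the closest is that of Daubechies, DeVore, Foucart, Hanin and Petrova [5], who represent univariate splines exactly with a comparable number of parameters. Vardi, Yehudai and Shamir [17] replace a shallow network of width $n$ by a narrow one of depth about $n$, which does not save neurons. Brunck et al. [3] show that two hidden layers can represent every ReLU network, which is a question of expressibility. We know of no published result that reproduces an arbitrary multivariate shallow network with sublinearly many neurons in two hidden layers.

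Several tools come from other fields.

- We group hyperplanes with Matoušek's partition theorem from range searching [11]. The groups overlap, and no spare layer is available to detect which of them contain the input.
- Lemma 2.2 resolves these overlaps inside the second layer. It uses bit tests as in group testing [4], and the closure of exact threshold functions under conjunction [9].
- The lower bound uses the scaling of Barthe [2] and Forster [8], together with the rank argument behind quantitative Sylvester–Gallai theorems [1, 6]. It linearizes algebraic independence by derivations [10]. Lemma 2.4 extends the rank argument to flags, which is needed because the weights may diverge at many different speeds.

### 1.3. Organization

Section 2 fixes notation and collects four lemmas. Section 3 proves the achievable and unachievable rates, which together give (1.1) and (1.2). Section 4 states what remains open.

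## 2. Preliminaries

### 2.1. Notations

- Throughout, $d\ge2$. We write $\sigma(t)=\max\{t,0\}$, $H(t)=\mathbf 1[t>0]$ and $[m]=\{1,\dots,m\}$.
- $\mathrm{NN}([N_1,N_2];W)$ is the set of two-hidden-layer ReLU networks on $\mathbb R^d$ with widths at most $N_1$ and $N_2$ and at most $W$ connections. There are no skip connections, and the output layer is affine.
- A *flag* in a finite-dimensional real vector space is a chain of subspaces $U_0\subseteq\dots\subseteq U_m$ with $\dim U_t/U_{t-1}\le1$. It is *complete* if it starts at $0$, ends at the whole space and has no repetitions.
- Given a flag and a subspace $Z$, let $\operatorname{lead}(Z)=\{t\in[m]:Z\cap U_t\not\subseteq U_{t-1}\}$.

For a complete flag, $|\operatorname{lead}(Z)|=\dim Z$. Extending any flag to a complete one therefore gives

$$
Z'\subseteq Z\quad\Longrightarrow\quad \operatorname{lead}(Z')\subseteq\operatorname{lead}(Z),\qquad |\operatorname{lead}(Z)\setminus\operatorname{lead}(Z')|\le\dim Z/Z'.\tag{2.1}
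$$

### 2.2. Lemmas

The first lemma replaces the sorting of break points.

**Lemma 2.1** (Matoušek [11, Theorem 3.1]). *Let $1\le K\le n$. Any set of at most $n$ points in $\mathbb R^d$ can be split into at most $K$ groups of size at most $4n/K$, each contained in a polytope with at most $C_d$ vertices, so that the following holds. For every hyperplane, at most $C_dK^{1-1/d}$ of the polytopes have vertices strictly on both sides of it.*

In [11] the groups lie in relatively open, possibly unbounded simplices. The form above follows by intersecting them with a large box and taking closures.

The next lemma sums many ReLUs with few neurons, provided that only a bounded number of them are switched on. The network is not told which ones they are.

**Lemma 2.2.** *Let $k,D,L\in\mathbb N^+$, $R>0$ and $\Gamma\subseteq\{0,1\}^L$. Call $(q,z)\in\mathbb Z^\Gamma\times\mathbb R^\Gamma$ admissible if*

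1. *$|q_c|\le D$ and $|z_c|\le R$ for all $c$;*
2. *at most $k$ of the $q_c$ are nonzero;*
3. *$z_c=0$ whenever $q_c=0$.*

*There is a one-hidden-layer network $\Phi$ with at most $CL^C$ neurons, $C=C(k,D)$, such that for all admissible $(q,z)$,*

$$
\Phi(q,z)=\sum_{c:\,q_c\ne0}\frac{\sigma(z_c)}{|q_c|}.
$$

*Proof.* A *test* is the indicator function of the solution set of a system of affine equations in $q$. A product of tests is a test.

**Step 1: Multiply a neuron by a test.** Only finitely many $q$ are admissible. Taking a generic linear combination of the equations and rescaling, we can write any test on these $q$ as $\mathbf 1[e=0]$, where $e=e(q)$ is affine and $|e|\ge1$ whenever $e\ne0$. If $|Z|\le M/2$, then

$$
\mathbf 1[e=0]\,\sigma(Z)=\sigma(Z+Me)-\sigma(Me)-\sigma\big(Z+M(e-\tfrac12)\big)+\sigma\big(M(e-\tfrac12)\big),\tag{2.2}
$$

as one checks for $e=0$, $e\ge1$ and $e\le-1$.

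**Step 2: Define shapes.** Let $q\neq0$ have support $c_1<\dots<c_j$ in lexicographic order. Its *shape* $S$ consists of:

- its size $|S|=j$ and the values $s_u=q_{c_u}$ for $u\in[j]$;
- for each $u<v$, the first position $t_{uv}$ at which $c_u$ and $c_v$ differ;
- the restrictions $\pi_u=c_u|_J$, where $J=\{t_{uv}:u<v\}$.

The number $\Sigma$ of shapes is at most $C(k,D)L^{k^2}$. The $\pi_u$ are distinct, so the sets $\Gamma_{S,u}=\{c\in\Gamma:c|_J=\pi_u\}$ are disjoint. Let $G_S$ be the test given by the equations

$$
\sum_{c\in\Gamma_{S,u}}q_c=s_u\quad(u\in[j]),
$$

$$
\frac1{s_u}\sum_{c\in\Gamma_{S,u}}q_c\,c(t)=\frac1{s_v}\sum_{c\in\Gamma_{S,v}}q_c\,c(t)\quad(u<v,\ t<t_{uv}),
$$

where $c(t)$ is the $t$-th bit of $c$.

Every $q$ of shape $S$ passes $G_S$. Conversely, if $q$ passes $G_S$, then its support meets each $\Gamma_{S,u}$ and so has at least $j$ elements. Suppose it has exactly $j$. Then each $\Gamma_{S,u}$ contains exactly one support element $c'_u$, and $q_{c'_u}=s_u$. For $u<v$, the strings $c'_u$ and $c'_v$ agree before position $t_{uv}$, and at that position they have the bits $0$ and $1$ prescribed by $\pi_u$ and $\pi_v$. Hence $q$ has shape $S$.

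**Step 3: Remove the false positives.** Let $\mathbf 1_S$ be the indicator that $q$ has shape $S$. By Step 2,

$$
\mathbf 1_S=G_S\cdot\Big(1-\sum_{|S'|>|S|}\mathbf 1_{S'}\Big).
$$

No shape has size larger than $k$. By downward induction on $|S|$, each $\mathbf 1_S$ is a linear combination of at most $(1+\Sigma)^k$ tests.

**Step 4: Assemble the network.** Put $Z_{S,u}=\sum_{c\in\Gamma_{S,u}}z_c$. Then $|Z_{S,u}|\le kR$ on all admissible pairs, and $Z_{S,u}=z_{c_u}$ when $q$ has shape $S$. Therefore

$$
\sum_{c:\,q_c\ne0}\frac{\sigma(z_c)}{|q_c|}=\sum_S\sum_{u=1}^{|S|}\frac{\mathbf 1_S\,\sigma(Z_{S,u})}{|s_u|}.
$$

Expand each $\mathbf 1_S$ into tests and apply (2.2) with $M=2kR$. This uses at most $4k(1+\Sigma)^{k+1}$ neurons. ∎

The remaining two lemmas serve the lower bound. The first is a form of Barthe–Forster scaling [2, 6, 8], and we include a proof for completeness.

**Lemma 2.3.** *Let $V_\kappa$ be finitely many subspaces of $\mathbb R^m$ such that $\sum_\kappa\dim(V_\kappa\cap E)\le\tau\dim E$ for every subspace $E$. Then there is an inner product for which the orthogonal projections $P_\kappa$ onto $V_\kappa$ satisfy $\sum_\kappa P_\kappa\preceq(\tau+1)I$.*

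*Proof.* On quadratic forms $0\prec Q\preceq I$ consider

$$
\Psi(Q)=\sum_\kappa\ln\det(Q|_{V_\kappa})-(\tau+1)\ln\det Q,
$$

with determinants taken in Euclidean orthonormal bases. Take a minimizing sequence. Write the eigenvalues of $Q$ as $e^{-a_1},\dots,e^{-a_m}$ with $a_1\ge\dots\ge a_m\ge0$. After passing to a subsequence, the corresponding orthonormal eigenbases converge.

Let $E_t$ be the span of the first $t$ vectors of the limit basis, and let $S_\kappa=\operatorname{lead}(V_\kappa)$ for this flag. The Plücker coordinate of $V_\kappa$ indexed by $S_\kappa$ is nonzero in the limit basis, so it is eventually bounded away from zero along the sequence. The Cauchy–Binet formula then gives

$$
\ln\det(Q|_{V_\kappa})\ge-C-\sum_{t\in S_\kappa}a_t,
$$

with $C$ constant along the sequence.

Let $n_t$ be the number of sets $S_\kappa$ containing $t$. The hypothesis for $E_t$ says that $n_1+\dots+n_t\le\tau t$. Summation by parts yields

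$$
\Psi(Q)\ge-C'+\sum_t(\tau-n_t)a_t+\sum_ta_t\ge-C'+\sum_ta_t.
$$

So the $a_t$ stay bounded, and $\Psi$ has a minimizer $Q\succ0$.

Use $Q$ as the inner product. For a unit vector $v$ and $0\le s<1$, the form $Q-s\langle\cdot,v\rangle_Q^2$ is a competitor. Hence

$$
\sum_\kappa\ln\big(1-s\|P_\kappa v\|_Q^2\big)-(\tau+1)\ln(1-s)\ge0.
$$

Differentiating at $s=0$ gives $\sum_\kappa\|P_\kappa v\|_Q^2\le\tau+1$. ∎

In the next lemma, the space $V_\kappa$ is available at the points of a set $X_\kappa$, and step $t$ of a flag is requested at the points of a set $Y_t$. If the sets overlap little, few requests can be met.

**Lemma 2.4.** *Let $V_\kappa$ be finitely many subspaces of a finite-dimensional real space $V$, and let $U_0\subseteq\dots\subseteq U_m$ be a flag in $V$ with $m\le2^h$. Let $X_\kappa$ and $Y_1,\dots,Y_m$ be subsets of a finite set $X$ such that, for some $1\le\lambda\le T$,*

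$$
|X_\kappa\cap X_{\kappa'}|\le\lambda\quad(\kappa\ne\kappa'),\qquad |X_\kappa\cap Y_t|\le\lambda,\qquad |Y_t|\le T.
$$

*Put $F=\sum_\kappa\dim V_\kappa$ and $Z_x=\sum_{\kappa:\,x\in X_\kappa}V_\kappa$. Then*

$$
\#\{(x,t):x\in Y_t,\ t\in\operatorname{lead}(Z_x)\}\le(1+3h)\sqrt{\lambda T}\,F.
$$

*Proof.* We use induction on $h$. For $h=0$, each counted $x$ lies in $Y_1\cap X_\kappa$ for some $\kappa$ with $V_\kappa\ne0$, so the count is at most $\lambda F$. Now let $h\ge1$. Pad the flag with repetitions so that $m=2^h$, and put $U=U_{m/2}$ and $\tau=\sqrt{T/\lambda}$.

**Step 1: Enlarge the middle subspace.** Choose $U'\supseteq U$ to maximize

$$
\sum_\kappa\dim(V_\kappa\cap U')-\tau\dim U'/U.
$$

The maximum is nonnegative, so $\dim U'/U\le F/\tau$. Let $V'_\kappa=V_\kappa\cap U'$, and let $V''_\kappa$ be the image of $V_\kappa$ in $V/U'$. Define $F',Z'_x$ and $F'',Z''_x$ from these two families as in the statement. Then $F'+F''=F$. By maximality of $U'$, the family $V''_\kappa$ satisfies the hypothesis of Lemma 2.3.

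**Step 2: Bound the local dependencies.** Define

$$
\Delta_x=\sum_{\kappa:\,x\in X_\kappa}\dim V''_\kappa-\dim Z''_x.
$$

In the inner product of Lemma 2.3, concatenate orthonormal bases of the $V''_\kappa$ with $x\in X_\kappa$. Their Gram matrix $G$ has nullity $\Delta_x$, so

$$
\Delta_x\le\|G-I\|_{\mathrm{Frob}}^2=\sum_{\kappa\ne\kappa':\ x\in X_\kappa\cap X_{\kappa'}}\operatorname{tr}(P_\kappa P_{\kappa'}).
$$

All these traces are nonnegative. Summing over $x$ gives

$$
\sum_x\Delta_x\le\lambda\operatorname{tr}\Big[\Big(\sum_\kappa P_\kappa\Big)^2\Big]\le\lambda(\tau+1)F.\tag{2.3}
$$

Moreover,

$$
\dim(Z_x\cap U')+\dim Z''_x=\dim Z_x\le\dim Z'_x+\sum_{\kappa:\,x\in X_\kappa}\dim V''_\kappa.
$$

Thus $Z'_x$ has codimension at most $\Delta_x$ in $Z_x\cap U'$.

**Step 3: Count the two halves.** For $t\le m/2$ we have $U_t\subseteq U'$, so $t\in\operatorname{lead}(Z_x)$ implies $t\in\operatorname{lead}(Z_x\cap U')$. By (2.1) and (2.3), all but $\lambda(\tau+1)F$ of the counted pairs with $t\le m/2$ satisfy $t\in\operatorname{lead}(Z'_x)$. We bound those by the induction hypothesis for the $V'_\kappa$.

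By (2.1), at most $F/\tau$ indices $t>m/2$ belong to $\operatorname{lead}(U')$, and they account for at most $TF/\tau$ pairs. For any other $t>m/2$, a vector in $U_t\setminus U_{t-1}$ cannot lie in $U_{t-1}+U'$. So $t\in\operatorname{lead}(Z_x)$ implies $t\in\operatorname{lead}(Z''_x)$ for the image flag in $V/U'$. We bound these pairs by the induction hypothesis for the $V''_\kappa$.

The total is at most

$$
(3h-2)\sqrt{\lambda T}\,(F'+F'')+\lambda(\tau+1)F+TF/\tau\le(1+3h)\sqrt{\lambda T}\,F.\qquad∎
$$

## 3. Main Results

We first construct the networks, then prove the converse, and finally compare the costs of the two architectures.

### 3.1. Quantitative achievable approximation rate

**Theorem 3.1.** *For every $\rho>0$ there is $C=C(d,\rho)$ with the following property. For any integers $1\le K\le n$ and any $f\in\mathcal D_1(n)$, there are networks*

$$
\phi_\delta\in\mathrm{NN}\Big(\big[CK,\ CnK^{-1/d+\rho}\big];\ Cn(1+\ln K)^C\Big),\qquad\delta>0,
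$$

*which are bounded on $[0,1]^d$ uniformly in $\delta$ and equal $f$ there outside sets that decrease to $\emptyset$ as $\delta\downarrow0$. In particular, $\phi_\delta\to f$ in $L^p(\nu)$ for every finite Borel measure $\nu$ and every $p<\infty$.*

*Proof.* Up to a constant, $f=\sum_ia_i\sigma(\ell_i)$ with nonzero affine functions $\ell_i$, which we identify with their coefficient vectors in $\mathbb R^{d+1}$. By homogeneity, and after merging equal terms, the $\ell_i$ are distinct points on the boundary of $[-1,1]^{d+1}$. Split the sum according to the facet containing $\ell_i$ and the sign of $a_i$. This gives at most $4(d+1)$ sums, which we treat in parallel. So assume that all $a_i>0$ and that all $\ell_i$ lie in one $d$-dimensional affine space.

**Step 1: Group the neurons.** Apply Lemma 2.1 to the points $\ell_i$. Label the groups by distinct strings $c\in\{0,1\}^L$ with $L=\lceil\log_2(2K)\rceil$. The vertices $m_{c,0},m_{c,1},\dots$ of the polytope of group $c$ are affine functions of $x$. Define

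$$
q_c(x)=\sum_j\big(H(m_{c,j}(x))-H(m_{c,0}(x))\big).
$$

This is an integer with $|q_c|\le C_d$. Its nonzero summands have the same sign, so it vanishes exactly when all the $H(m_{c,j}(x))$ agree. Call $c$ *active* at $x$ if $q_c(x)\ne0$.

For every $\ell$ in group $c$,

$$
\sigma(\ell)=H(m_{c,0})\,\ell+\frac{\sigma(q_c\ell)}{|q_c|},\tag{3.1}
$$

where the last term is read as $0$ when $q_c=0$. Indeed:

- If $q_c=0$, the identity holds because $\ell$ is a convex combination of the $m_{c,j}$.
- If $q_c>0$, then $H(m_{c,0})=0$, and the right side is $\sigma(\ell)$.
- If $q_c<0$, then $H(m_{c,0})=1$, and the right side is $\ell+\sigma(-\ell)=\sigma(\ell)$.

Fix $x$. For small $s>0$, the hyperplane $\{\ell:\ell(x)=s\}$ has vertices of every active polytope strictly on both sides. Hence at most $P=C_dK^{1-1/d}$ groups are active at $x$.

**Step 2: Color the groups.** The set of active groups is determined by the signs of at most $C_dK$ affine functions on $\mathbb R^d$. It therefore takes at most $CK^d$ values as $x$ varies.

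Color the groups independently and uniformly with $G=\lceil PK^{\rho/2}\rceil$ colors. The probability that, at some $x$, some $k+1$ active groups share a color is at most

$$
CK^dP^{k+1}G^{-k}\le C'K^{d+1-k\rho/2},
$$

where $C'$ depends only on $d$. For a suitable $k=k(d,\rho)$ this is less than $1$ for all $K\ge2$, and the case $K=1$ is trivial. Fix a coloring in which at most $k$ groups of each color are active at any point.

**Step 3: Construct the second layer.** Call the functions $x_lH(m_{c,j}(x))$, $0\le l\le d$, the *features* of group $c$, where $x_0=1$.

Number the terms of group $c$ as $a_{c,r}\sigma(\ell_{c,r})$ with $r\le4n/K$, adding zero terms if necessary. Put $z_{c,r}=a_{c,r}\,q_c\,\ell_{c,r}$. Both $q_c$ and $z_{c,r}$ are linear combinations of the features of group $c$. By (3.1),

$$
f=g+\sum_\Gamma\sum_{r\le4n/K}\ \sum_{c\in\Gamma:\,q_c\ne0}\frac{\sigma(z_{c,r})}{|q_c|},\tag{3.2}
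$$

where $\Gamma$ runs over the nonempty color classes and $g$ is a linear combination of features.

For each $\Gamma$ and $r$, Lemma 2.2 computes the innermost sum with $CL^C$ neurons, each of which reads at most $C|\Gamma|$ features. Two more neurons compute $g=\sigma(g)-\sigma(-g)$. The number of neurons is at most

$$
2+G\cdot\frac{4n}K\cdot CL^C\le C'nK^{-1/d+\rho}.
$$

The total number of features they read, counted with repetition, is at most

$$
CK+\sum_\Gamma\frac{4n}K\cdot CL^C\cdot C|\Gamma|\le C'nL^{C}.
$$

**Step 4: Construct the first layer.** For each vertex $m=m_{c,j}$, replace the feature $x_lH(m)$ by

$$
\frac{\sigma(m-\delta+\delta x_l)-\sigma(m-\delta)}{\delta}.
$$

On $[0,1]^d$ this function takes values in $[0,1]$, and it equals $x_lH(m)$ unless $0<m(x)<\delta$. The replacement costs $d+2$ neurons per vertex and two connections per use of a feature.

The resulting network $\phi_\delta$ equals $f$ outside $\bigcup_{c,j}\{0<m_{c,j}<\delta\}$, and these sets decrease to $\emptyset$. It is a fixed continuous function of quantities in $[0,1]$, so it is bounded independently of $\delta$. Dominated convergence gives the last claim. ∎

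**Corollary 3.2.** *Let $\omega\in[1,2]$ and $0<\gamma<\min\{\omega,1+1/d\}$. For all $\nu$, $p<\infty$ and $f\in L^p(\nu)$,*

$$
\varepsilon_{2,f}(N,N^\omega)\le\varepsilon_{1,f}(\lfloor N^\gamma\rfloor)\qquad\text{for all }N\ge N_0(d,\omega,\gamma).
$$

*Hence $\gamma_d(\omega)\ge\min\{\omega,1+1/d\}$.*

*Proof.* Let $n=\lfloor N^\gamma\rfloor$. If $\gamma\le1$, write any $g\in\mathcal D_1(n)$ as $\sigma(g)-\sigma(-g)$. Otherwise choose $0<\rho<1+1/d-\gamma$ and apply Theorem 3.1 with $K=\lfloor N/C\rfloor$. For large $N$, both widths are at most $N$ and there are at most $N^\omega$ connections. In either case $\mathcal D_1(n)$ lies in the $L^p(\nu)$-closure of $\mathcal D_2(N,N^\omega)$. ∎

### 3.2. Asymptotic unachievable approximation rate

The next theorem shows that the second width in Theorem 3.1, about $nK^{-1/d}$, can be reduced by a power only at the price of polynomially more connections.

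**Theorem 3.3.** *There is $c=c(d)>0$ with the following property. Let $\alpha,\beta\in\mathbb N^+$, let $K=\alpha^d\beta$, and let $n$ be a positive multiple of $K$. Suppose that*

$$
N_1\le\frac K4,\qquad N_2\le\frac{n}{16d\alpha\beta},\qquad W\le\frac{c\,n\sqrt\beta}{\ln(2K)}.\tag{3.3}
$$

*Then there are $f\in\mathcal D_1(3n)$ with $0\le f\le d$ and an absolutely continuous probability measure $\nu$ on $[0,1]^d$ such that*

$$
\|f-\phi\|_{L^1(\nu)}\ge\tfrac1{24}\qquad\text{for all }\phi\in\mathrm{NN}([N_1,N_2];W).
$$

*Proof.* After an affine change of variables we may replace the cube by any large box. Write points as $(u,y)\in\mathbb R^{d-1}\times\mathbb R$, and call the $y$-direction vertical.

**Step 1: Choose the hyperplanes.** Put

$$
T=\beta^{d-1},\qquad\lambda=\beta^{d-2},\qquad X=[\beta]^{d-1}\times[d\alpha\beta].
$$

The *test lines* are the $T$ vertical lines over $[\beta]^{d-1}$. A proper affine subspace of $\mathbb R^{d-1}$ contains at most $\lambda$ points of $[\beta]^{d-1}$. Hence two distinct nonvertical hyperplanes share at most $\lambda$ points of $X$.

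For $x=(u,y)\in X$ let $I_x=\{u\}\times[y,y+\theta]$. Affine independence is an open condition, so we can fix $\theta\in(0,\frac12)$ such that

$$
\text{if a hyperplane meets }I_x\text{ for all }x\in X'\subseteq X,\text{ then }X'\text{ lies in a hyperplane.}\tag{3.4}
$$

The $K$ *base hyperplanes* are $y=a\cdot u+b$ with $a\in[\alpha]^{d-1}$ and $b\in[\alpha\beta]$. Each contains $T$ points of $X$. List them as $(a_i,b_i)$, $i\in[n]$, with each one repeated $n/K$ times. Choose $c_1,\dots,c_n\in(0,\theta)$ algebraically independent over $\mathbb Q$, and put

$$
\ell_i(u,y)=y-a_i\cdot u-b_i-c_i.
$$

The hyperplanes $\ell_i=0$ meet the test lines in $nT$ distinct *marked points*. Say that a network *$\delta$-serves* a marked point if its restriction to that test line has a break point at distance less than $\delta$ from it.

**Claim.** *For all sufficiently small $\delta>0$, no network in $\mathrm{NN}([N_1,N_2];W)$ $\delta$-serves more than $\frac34nT$ marked points.*

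Steps 2–4 prove the Claim. Suppose that it fails for a sequence of networks with $\delta\to0$. We may assume that the closed vertical $\delta$-neighborhoods of the marked points are disjoint and lie inside the segments $I_x$.

**Step 2: Sort the first layer into blocks.** Let $m_j$ be the affine pre-activations of the first layer. Let $X_j$ be the set of $x\in X$ such that $m_j$ is nonconstant on $I_x$ and has a zero there. Each test line contains at most one point of $X_j$. Form *blocks* $\kappa$ of first-layer neurons as follows.

- If $|X_j|>\lambda$, then by (3.4) and Step 1 the set $X_j$ lies in a unique hyperplane $\Pi$, and $\Pi$ is nonvertical. All such neurons with the same $\Pi$ form one block, with $X_\kappa=\Pi\cap X$. We call $\Pi$ *occupied*.
- If $|X_j|\le\lambda$, then $j$ forms a block by itself, with $X_\kappa=X_j$.

The sets $X_\kappa$ of distinct blocks share at most $\lambda$ points. Each $X_\kappa$ also shares at most $\lambda$ points with any unoccupied base hyperplane.

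At most $N_1\le K/4$ base hyperplanes are occupied, and they account for at most $nT/4$ marked points. Break points of first-layer neurons serve at most $N_1T\le nT/4$ marked points. Discard both kinds. More than $nT/4$ served points remain.

For each remaining point, the serving break point is a zero of a second-layer pre-activation $g$. Near this zero on the test line, all first-layer neurons are affine and $g$ has nonzero slope. Assign the marked point to one such $g$.

Pass to a subsequence along which all combinatorial data are constant: the connection pattern, the sets $X_j$, the assignments, and the states of the first-layer neurons on the segments and at the zeros just used. We then regard each sequence of weights as one element of an ultrapower ${}^*\mathbb R$ of $\mathbb R$. We write $\operatorname{st}$ for the standard part, that is, the limit along the nonprincipal ultrafilter.

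**Step 3: Attach a flag to a second-layer neuron.** Fix a pre-activation

$$
g=w_0+\sum_{j\in J}w_j\sigma(m_j)
$$

with $|J|$ connections. Let $V^0\subseteq{}^*\mathbb R$ be the $\mathbb Q$-span of $w_0$ and the coefficients of the affine functions $w_jm_j$, $j\in J$. Let $V^0_\kappa$ be the $\mathbb Q$-span of the coefficients of those $w_jm_j$ with $j$ in block $\kappa$. Put $V=V^0\otimes_{\mathbb Q}\mathbb R$ and $V_\kappa=V^0_\kappa\otimes_{\mathbb Q}\mathbb R$. Then

$$
\sum_\kappa\dim V_\kappa\le(d+1)|J|,\qquad\dim V\le(d+1)N_1+1.
$$

Define $Z_x$ as in Lemma 2.4.

Let $x=(u,y)\in X$. If $x\notin X_j$, then $\sigma(m_j)$ equals either $m_j$ or $0$ on all of $I_x$. Since $x$ has integer coordinates, there are $A_x,B_x\in V^0$ such that, for $s\in[0,\theta]$,

$$
g(u,y+s)=A_x+B_xs+\sum_{j\in J:\,x\in X_j}w_j\sigma\big(m_j(u,y+s)\big).
$$

Let $Z_x^+$ be the span of $Z_x$, $A_x\otimes1$ and $B_x\otimes1$.

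Suppose that the marked point of $\ell_i$ in $I_x$ is assigned to $g$. Near the serving zero we have $g(u,y+s)=A+Bs$, where $A,B\in V^0$ satisfy

$$
A\otimes1,\ B\otimes1\in Z_x^+,\qquad B\ne0,\qquad\operatorname{st}(A/B)=-c_i.\tag{3.5}
$$

The last equality holds because $\delta\to0$.

We now filter $V$ by order of magnitude. Write $z\preceq z'$ if $|z|\le k|z'|$ for some $k\in\mathbb N$. Nonzero elements of pairwise different orders are linearly independent over $\mathbb Q$. So $V^0\setminus\{0\}$ has finitely many orders, represented by $z_1\prec z_2\prec\cdots$. Let

$$
V^{(0)}=0,\qquad V^{(r)}=\{z\in V^0:z\preceq z_r\}\otimes_{\mathbb Q}\mathbb R.
$$

The derivations $\partial/\partial c_i$ of $\mathbb Q(c_1,\dots,c_n)$ extend to derivations $\partial_i$ of the field $\mathbb R$, because the characteristic is zero. With $\partial=(\partial_1,\dots,\partial_n)$, define $\mathbb R$-linear maps

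$$
D_r:V^{(r)}\to\mathbb R^n,\qquad D_r(z\otimes s)=s\,\partial\big(\operatorname{st}(z/z_r)\big).
$$

The map $D_r$ vanishes on $V^{(r-1)}$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $U_{r,i}=D_r^{-1}(\operatorname{span}\{e_1,\dots,e_i\})$. Then

$$
V^{(r-1)}\subseteq U_{r,0}\subseteq U_{r,1}\subseteq\dots\subseteq U_{r,n}=V^{(r)},\qquad\dim U_{r,i}/U_{r,i-1}\le1.
$$

Concatenate these chains, delete repetitions, and refine the result to a complete flag of $V$. Give each proper step $U_{r,i-1}\subsetneq U_{r,i}$ the label $i$.

Return to (3.5). Let $z_r$ represent the order of $B$, and put $\bar B=\operatorname{st}(B/z_r)\ne0$. The vector $\xi=A\otimes1+B\otimes c_i$ lies in $Z_x^+\cap V^{(r)}$. By the Leibniz rule,

$$
D_r\xi=\partial(-c_i\bar B)+c_i\,\partial\bar B=-\bar B\,e_i.
$$

Hence $\operatorname{lead}(Z_x^+)$ contains a step with label $i$.

**Step 4: Count the served points.** If step $t$ has label $i$ and the base hyperplane $(a_i,b_i)$ is unoccupied, let $Y_t$ consist of its $T$ points in $X$. Otherwise let $Y_t=\emptyset$.

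By Step 3, each marked point assigned to $g$ yields a pair $(x,t)$ with $x\in Y_t$ and $t\in\operatorname{lead}(Z_x^+)$. The pair determines the marked point. By (2.1), for each $x$ at most two such $t$ lie outside $\operatorname{lead}(Z_x)$.

Step 2 verified the hypotheses of Lemma 2.4, and $\sqrt{\lambda T}=T/\sqrt\beta$. So the number of marked points assigned to $g$ is at most

$$
2|X|+C\ln(2K)\,\frac{T}{\sqrt\beta}\,|J|,\qquad C=C(d).
$$

Now sum over the second layer, using $|X|=d\alpha\beta T$ and (3.3) with $c=1/(8C)$. The number of assigned points is at most

$$
2d\alpha\beta TN_2+C\ln(2K)\frac{TW}{\sqrt\beta}\le\frac{nT}8+\frac{nT}8.
$$

This contradicts Step 2 and proves the Claim.

**Step 5: Construct the function and the measure.** Let $\Lambda(s)=\sigma(s+1)-2\sigma(s)+\sigma(s-1)$, and put

$$
f=\sum_{i=1}^n\Lambda(\ell_i/\delta).
$$

Any $d+1$ of the $\ell_i$ have rationally dependent linear parts. The same combination of their constant terms is nonzero, by the choice of the $c_i$. So for small $\delta$ at most $d$ summands are nonzero at any point, and $0\le f\le d$.

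Associate with each marked point the three points at vertical displacements $-\delta,0,\delta$ from it. For small $\delta$, the function $f$ takes the values $0,1,0$ on every such triple. Fix $\delta$ so small that these properties and the Claim hold, and let $\nu_0$ be the uniform probability measure on the $3nT$ points.

By the Claim, any $\phi\in\mathrm{NN}([N_1,N_2];W)$ is affine on at least $nT/4$ triples. On such a triple the second difference of $f-\phi$ is $-2$, so the three absolute errors sum to at least $1$. Thus $\|f-\phi\|_{L^1(\nu_0)}\ge1/12$.

Finally, let $\nu$ be the convolution of $\nu_0$ with the uniform measure on a small ball about the origin. Choose the ball so that translations from it change $f$ by at most $1/24$ and keep the points inside the box. Since the network class is translation invariant, $\|f-\phi\|_{L^1(\nu)}\ge1/24$. ∎

**Corollary 3.4.** *Let $\omega\in[1,2]$, $\eta>0$ and*

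$$
\gamma^*=\omega-\frac{\max\{0,\ d\omega-d-1\}}{3d-2}.
$$

*There are a continuous $f$ and an absolutely continuous probability measure $\nu$ such that:*

1. *$\varepsilon_{1,f}(N)=\mathcal O(N^{-\eta})$, even in the uniform norm;*
2. *for every $p\ge1$ and $\gamma>\gamma^*$, the error $\varepsilon_{2,f}(N,N^\omega)$ in $L^p(\nu)$ is not $\mathcal O(N^{-\gamma\eta})$.*

*Hence $\gamma_d(\omega)\le\gamma^*$.*

*Proof.* **Step 1: One width.** We show that for all large $N$ there are $f_N\in\mathcal D_1(n_N)$, with $n_N=\lceil CN^{\gamma^*}\ln N\rceil$ and $0\le f_N\le d$, and an absolutely continuous probability measure $\nu_N$ such that

$$
\|f_N-\phi\|_{L^1(\nu_N)}\ge\tfrac1{24}\qquad\text{for all }\phi\in\mathcal D_2(N,N^\omega).\tag{3.6}
$$

Suppose first that $\omega\le1+1/d$, so that $\gamma^*=\omega$. On a line, a second-layer neuron with $k$ connections creates at most $k+1$ new break points. So $\phi$ has at most $2N+N^\omega$ break points on any line. Take $2\lceil2N+N^\omega\rceil$ disjoint tents in the last variable and one test line, and argue as in Step 5 above.

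If $\omega>1+1/d$, put

$$
b=2(\omega-\gamma^*)\in(0,1),\qquad\beta=\lceil N^b\rceil,\qquad\alpha=\lceil(4N/\beta)^{1/d}\rceil.
$$

Then $4N\le K=\mathcal O(N)$. The definition of $\gamma^*$ gives $1+\frac1d+b(1-\frac1d)=\gamma^*$. Therefore

$$
N\alpha\beta=\mathcal O(N^{\gamma^*}),\qquad N^\omega/\sqrt\beta\le N^{\gamma^*}.
$$

So (3.3) holds for $N_1=N_2=N$, $W=N^\omega$ and some multiple $n=\mathcal O(N^{\gamma^*}\ln N)$ of $K$. Theorem 3.3 gives (3.6).

**Step 2: One function for infinitely many widths.** For a sequence of even widths $M_1<M_2<\cdots$, write $f_l,n_l,\nu_l$ for the objects of Step 1 at $N=M_l$. Let the sequence grow so fast that

$$
2^l\le\ln M_l,\qquad 2+\sum_{k<l}n_k\le\frac{M_l}8,\qquad d\sum_{k>l}n_k^{-\eta}\le\frac{n_l^{-\eta}}{48}.
$$

Set $f=\sum_ln_l^{-\eta}f_l$ and $\nu=\sum_l2^{-l}\nu_l$.

The $l$-th partial sum of $f$ has at most $2n_l$ neurons and uniform error at most $(d+1)n_{l+1}^{-\eta}$. Using it for $2n_l\le N<2n_{l+1}$ proves (1).

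Let $\phi\in\mathcal D_2\big(M_l/2,(M_l/2)^\omega\big)$. A shallow network passes through a second layer by means of two neurons, so

$$
n_l^\eta\Big(\phi-\sum_{k<l}n_k^{-\eta}f_k\Big)\in\mathcal D_2(M_l,M_l^\omega).
$$

By (3.6) and the bound on the tail of $f$,

$$
\|f-\phi\|_{L^p(\nu)}\ge2^{-l}\|f-\phi\|_{L^1(\nu_l)}\ge\frac{n_l^{-\eta}}{48\ln M_l}.
$$

The right side is $M_l^{-\gamma^*\eta-o(1)}$, which proves (2). ∎

Corollaries 3.2 and 3.4 establish (1.1) and (1.2).

### 3.3. Approximation and computation efficiency

The table lists the worst-case cost of reproducing a shallow network with $n$ neurons to arbitrary accuracy under an arbitrary input distribution. Constant factors are omitted.

| Architecture | Neurons | Nonzero weights |
|---|---|---|
| One hidden layer | $n$ | $n$ |
| Two hidden layers, achievable for every $\rho>0$ | $n^{d/(d+1)+\rho}$ | $n(\ln n)^{C(d,\rho)}$ |
| Two hidden layers, necessary | at least $n^{d/(d+1)-o(1)}$ | whenever at most $n^{1+o(1)}$ |

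The second row is Theorem 3.1 with $K=\lceil n^{d/(d+1)}\rceil$. The third is Theorem 3.3 with $\alpha=\lceil n^{1/(d+1)}\rceil$ and a suitable $\beta=n^{o(1)}$. Thus, at essentially unchanged storage and arithmetic cost, the optimal number of neurons is $n^{d/(d+1)+o(1)}$. In (3.2) the color classes use disjoint sets of first-layer neurons, so they can be evaluated on separate processors and added at the end.

As an example, functions in the ReLU variation (Barron) space have the shallow $L^2$ rate $\mathcal O(N^{-\frac12-\frac3{2d}})$ [16]. By Corollary 3.2, two hidden layers of width $N$ attain every exponent below $(1+\frac1d)(\frac12+\frac3{2d})$.

## 4. Conclusions

One more composition improves the approximation exponent of every function of $d$ variables by a factor of at least $1+1/d$. The same number is the exact threshold up to which connections can replace shallow neurons. For $d=1$ this threshold coincides with full connectivity, which explains the doubling in [14].

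Three questions are not settled here.

1. We do not determine $\gamma_d(\omega)$ beyond the threshold. For fully connected networks we obtain only $1+\frac1d\le\gamma_d(2)\le\frac{5d-3}{3d-2}<2$.
2. The lower bound holds in $L^p$ for a specially constructed density, and hence in the uniform norm. We have not proved it in $L^p$, $p<\infty$, for Lebesgue measure.
3. As in [14], the construction is exact only outside thin strips, and its weights grow as the strips shrink. Whether two hidden layers give the same gain in the uniform norm remains open.
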